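# Self-Enforcing Plans in Multilevel Coherent Risk Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who applies one law-invariant coherent risk measure at every stage of a stochastic linear program is in a game with their later selves. Eckstein showed that this game is $\mathcal{NP}$-hard for mean-semideviation and average value at risk. This paper shows that the conflict among the selves can also enforce the optimal plan of the naive convex model.

Suppose that the program is bounded and has relatively complete recourse, and that at every date, continuing indefinitely after the last stage, the decision maker sees an irrelevant random signal and is free to waste money. There is then a critical discount factor. Above it, every feasible plan is the outcome of a subgame-perfect equilibrium with no waste on its path, so convex programming finds the best equilibrium. Below it, the problem is $\mathcal{NP}$-hard unless the measure is expectation or worst outcome. The critical factor is less than one exactly when the measure is not an expectile. Its infimum over the ways of wasting money is $1/(2-\alpha)$ for average value at risk and $4(1+\gamma)/(2+\gamma)^2$ for mean-semideviation.

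For measures other than expectiles, we also prove a finite version within the original multilevel formulation. Appending $O(\log(1/\epsilon))$ stages of options, tailored to a given plan and worth at most $\epsilon$ under commitment, makes that plan the unique solution.

## 1 Introduction

This paper asks whether a risk-averse multistage model can be convex and time consistent while using the same simple risk measure at every date. The setting is a $T$-stage linear program on a finite scenario tree whose nodes have positive probability:

- At stage $t$, the decision maker knows the current node and all earlier decisions. We call this information a *history*.
- The decision maker then selects $x_t$ subject to $A_{t1}x_1+\cdots+A_{tt}x_t\le b_t$ and pays $c_t^\top x_t$. The data depend on the node.
- Costs are discounted by a factor $\delta\in(0,1]$ per stage.

All programs are assumed *regular*: the feasible decisions are bounded, and some decision is feasible after every history. A *plan* $x$ is a feasible assignment of decisions to nodes. Its cost is the random variable $Z(x)=\sum_t\delta^{t-1}c_t^\top x_t$.

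Throughout, $\rho$ is a law-invariant coherent risk measure [2] on the bounded random variables of an atomless standard probability space. That is, $\rho$ is monotone, convex, positively homogeneous and translation invariant, and $\rho(X)$ depends only on the distribution of $X$. The main examples are

$$\mathrm{MSD}_\gamma(X)=\mathbb E[X]+\gamma\,\mathbb E\big[X-\mathbb E[X]\big]_+,\qquad \mathrm{AVaR}_\alpha(X)=\min_\tau\Big\{\tau+\tfrac1\alpha\mathbb E[X-\tau]_+\Big\}, \tag{1}$$

for $\gamma\in(0,1]$ and $\alpha\in(0,1)$, where $\mathbb E[Y]_+$ means $\mathbb E[\max\{Y,0\}]$. The second is the mean of the worst $\alpha$ fraction of outcomes [18]. We also need the coherent *expectiles* [4],

$$\mathrm{EX}_r(X)=\min\big\{m \;\big|\; \mathbb E[X-m]_+\le r\,\mathbb E[m-X]_+\big\},\qquad r\in[0,1]. \tag{2}$$

Here $\mathrm{EX}_1$ is expectation and $\mathrm{EX}_0$ is the worst outcome. We call the other expectiles *proper*. Following Eckstein [8], $X\wedge_pY$ is the lottery giving $X$ with probability $p$ and $Y$ otherwise, and $\bigwedge_i^{p(i)}X_i$ is the analogous lottery with finitely many branches.

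The *naive model* is the convex program

$$\min\big\{\rho(Z(x))\;\big|\;x\text{ is a plan}\big\}. \tag{3}$$

Its solution need not be carried out. The decision maker at stage $t$, whom we call *self $t$*, applies $\rho$ to the conditional distribution of the remaining discounted cost and may prefer another continuation.

The known convex remedies change the objective. Nested risk measures [19] are time consistent, but they reduce to a single law-invariant coherent measure only for expectation and worst outcome [15, 20]. Pflug and Pichler [17], and recently Shapiro and Li [21], make a given policy consistent by assigning the later selves different risk measures that depend on that policy.

Eckstein [8] and Eckstein, Eskandani and Fan [9] keep $\rho$ and impose consistency through constraints. For a history $h$, let $\mathcal F(h)$ be the set of continuation plans that minimize the current self's risk among those whose restriction to each immediate successor $h'$ lies in $\mathcal F(h')$. The *multilevel model* asks for an element of $\mathcal F$ at the root. For $T=3$ it is essentially a bilevel program, and it is $\mathcal{NP}$-hard for both measures in (1) [8, 9]. General multilevel linear programs climb the polynomial hierarchy as levels are added [23].

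This paper also keeps $\rho$ at every date, but gives the decision maker an apparently useless freedom. An *outlet* $\mathcal O=(N,C)$ consists of an integer $N\ge2$ and a cone $C\subseteq\mathbb R_+^N$ containing the nonnegative constant vectors. It defines the *open-ended model*:

- Dates continue indefinitely after $T$, and $\delta<1$.
- At each date $t\ge2$, a signal $\xi_t$ is observed. The signals are uniform on $\{1,\dots,N\}$, and independent of one another and of the scenario tree.
- At each date $t$, the decision maker also selects $u_t\in C$, which adds the *waste* $u_t(\xi_{t+1})$ to the cost of that date.

The *plain outlet* has $N=2$ and only constant vectors, so it amounts to a coin and a slack variable in the cost. A *full outlet* has $C=\mathbb R_+^N$, which allows lottery tickets to be given away.

Histories now include past signals and waste. A *strategy* assigns a feasible action to every history, with uniformly bounded waste. It is an *equilibrium* if at no history can the current self lower its risk by another action, given that later selves follow the strategy. This is the usual subgame-perfect notion of consistent planning [16, 22]. The associated computational problem is the following.

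**Problem Class $\mathrm{OERP}(\rho,\mathcal O,\delta)$: Open-Ended Risk Programming**

| | |
|---|---|
| Parameters: | A risk measure $\rho$ as above, an outlet $\mathcal O$, and $\delta\in(0,1)\cap\mathbb Q$. |
| Input: | A regular multistage linear program with an explicit scenario tree and rational data. |
| Output: | The infimum of the first self's risk over all equilibria of the open-ended model. |

We show that this problem has a critical discount factor $\delta^*$, depending only on $\rho$ and $\mathcal O$. For $\delta>\delta^*$, every plan is an equilibrium outcome, and the problem reduces exactly to (3) for any number of stages. For $\delta<\delta^*$, it is $\mathcal{NP}$-hard unless $\rho$ is expectation or worst outcome. Moreover, $\delta^*<1$ if and only if $\rho$ is not an expectile. For a sufficiently patient decision maker, the two measures proved hard in [8] therefore lead to linear programs. The proper expectiles, despite their good weak consistency properties [3], are the only ones that stay hard.

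A small example shows the mechanism. Take $\rho=\mathrm{AVaR}_{1/2}$, ignore discounting, and consider this penalty. A coin is tossed. On tails one pays 2. On heads one pays 1, plus a further 2 if the next two tosses are both heads. At every point after the first toss, the risk of the remaining payments is at most 2. Before that toss it is $9/4$. If any refusal to pay restarts the penalty, every self strictly prefers to pay. The threat is thus credible without an outside enforcer, and positive homogeneity lets it be scaled to any size.

The effect does not depend on an infinite horizon or on a choice among equilibria. When $\rho$ is not an expectile, we show that any plan becomes the *unique* solution of a finite multilevel model once suitable options, of arbitrarily small value under commitment, are appended.

Several ingredients have precedents. Restarting a punishment after a deviation is Abreu's device [1]. Multiple equilibria and self-punishment are known under quasi-hyperbolic discounting [5, 14]. Chou and Geanakoplos [6] and Conlon [7] show that very small commitments or tolerances can have large effects in finitely repeated games. Green [12] studies how nonlinear preferences over lotteries can be led into dominated choices, and the last stages of our finite construction are a money pump of that kind. To our knowledge, the reduction to (3), its sharp threshold, and the classification of the measures admitting it are new.

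The paper proceeds as follows:

- Section 2 isolates the property of expectiles used in the analysis.
- Section 3 defines and evaluates the critical discount factor.
- Section 4 determines the complexity of OERP on each side of it.
- Section 5 treats finite multilevel models.
- Section 6 discusses the scope of the results.

## 2 Expectiles Revisited

We use two published facts about law-invariant coherent risk measures.

**(F1)** If $X_n$ are uniformly bounded and $X_n\to X$ almost surely, then $\rho(X)\le\liminf_n\rho(X_n)$ [13].

**(F2)** If $\mathbb E[X-k]_+\le\mathbb E[Y-k]_+$ for all $k\in\mathbb R$, then $\rho(X)\le\rho(Y)$. This is [10, Corollary 4.65] combined with (F1).

By (F2) and Jensen's inequality, taking a conditional expectation cannot increase risk. In particular, $\rho(Y)\ge\mathbb E[Y]$, and more generally

$$\rho(X+Y)\ge\rho(X)+\mathbb E[Y]\quad\text{when $X$ and $Y$ are independent.} \tag{4}$$

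The axioms also give $|\rho(X)-\rho(Y)|\le\|X-Y\|_\infty$.

We have $\mathrm{EX}_r(X)\le m$ exactly when the inequality in (2) holds. That inequality is linear in the distribution of $X$, so

$$\mathrm{EX}_r\Big(\bigwedge\nolimits_i^{p(i)}X_i\Big)\le\max_i\mathrm{EX}_r(X_i). \tag{5}$$

Expectiles are known to be singled out by two-sided mixture conditions of this type; see Weber [24] and Ziegel [25]. We need a one-sided variant in which the only mixing is with a constant, so we give a direct proof.

**Proposition 1** *Suppose that $\rho$ is not an expectile, and let $N\ge2$. There is a rational-valued function $X$ of finitely many independent uniform draws from $\{1,\dots,N\}$ such that*

$$\rho(X)<0<\rho(X\wedge_{1/N}0).$$

*Proof.* We first show that $\rho$ must be an expectile if

$$\rho(X)\le0\ \Longrightarrow\ \rho(X\wedge_{1/N}0)\le0\qquad\text{for all bounded }X. \tag{6}$$

Let $r$ be the supremum of $\mathbb E[X]_+/\mathbb E[-X]_+$ over nonzero $X$ with $\rho(X)\le0$. Such $X$ satisfy $\mathbb E[X]\le0$, so the denominators are positive and $r\in[0,1]$. By definition, $\rho(X)\le0$ implies $\mathrm{EX}_r(X)\le0$. Translation invariance gives $\mathrm{EX}_r\le\rho$.

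For the reverse inequality, it suffices to show that $\rho(Z)\le0$ whenever $m=\mathrm{EX}_r(Z)<0$. This is clear if $Z\le0$ almost surely. Otherwise,

$$0<\mathbb E[Z]_+<\mathbb E[Z-m]_+\le r\,\mathbb E[m-Z]_+\le r\,\mathbb E[-Z]_+.$$

By the definition of $r$ and homogeneity, there is an $X$ with

$$\rho(X)\le0,\qquad \mathbb E[-X]_+=\mathbb E[-Z]_+,\qquad g:=\mathbb E[X]_+-\mathbb E[Z]_+>0.$$

Choose $p=N^{-n}$ with $p\|Z\|_\infty\le g$, and put $X'=(X/p)\wedge_p0$. Applying (6) $n$ times gives $\rho(X')\le0$. For $|k|\le\|Z\|_\infty$,

$$\begin{aligned}
\mathbb E[X'-k]_+&=\mathbb E[X-pk]_++(1-p)[-k]_+\\
&\ge\mathbb E[X]_++[-k]_+-p|k|\\
&\ge\mathbb E[Z]_++[-k]_+\ \ge\ \mathbb E[Z-k]_+.
\end{aligned}$$

For $k>\|Z\|_\infty$, we have $\mathbb E[Z-k]_+=0$. For $k<-\|Z\|_\infty$, we have $\mathbb E[Z-k]_+=\mathbb E[Z]-k\le\mathbb E[X']-k\le\mathbb E[X'-k]_+$. Thus (F2) gives $\rho(Z)\le\rho(X')\le0$, and $\rho=\mathrm{EX}_r$.

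Since $\rho$ is not an expectile, some bounded $X$ violates (6). Write it as a function of a uniform variable $U$, and let $X_n$ be its conditional expectation given the first $n$ base-$N$ digits of $U$. Then $\rho(X_n)\le0$ and $X_n\to X$ almost surely. By (F1), $\rho(X_n\wedge_{1/N}0)>0$ for large $n$. Lowering every value of $X_n$ by a sufficiently small positive amount makes the values rational and both inequalities strict. □

The next consequence supplies the preference reversal needed for the negative results.

**Corollary 2** *Suppose that $\rho$ is neither expectation nor worst outcome. There are rational-valued random variables $A,B$ on a finite space with rational probabilities, and a rational $R$, with the following property. Put*

$$Z_y=(1-y)A+yB,\qquad \varphi(y)=\rho(Z_y),\qquad f(y)=\rho(Z_y\wedge_{1/2}R).$$

*Then $\varphi$ is affine and strictly decreasing on $[0,1]$, while $f(0)<f(1)$.*

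*Proof.* If $\rho$ is not an expectile, take $A=0$, $R=0$, and $B=X$ from Proposition 1 with $N=2$.

If $\rho=\mathrm{EX}_r$ with $0<r<1$, take $A=1\wedge_{1/2}(-1)$, so that $\rho(A)=(1-r)/(1+r)$. Let $B$ be a rational constant in $(0,\rho(A))$, and let $R=3$. Then $\varphi(y)=(1-y)\rho(A)+yB$. The number $m=(3+ryB)/(1+r)$ lies in $[1,3]$ and solves $3-m=r(m-\mathbb E[Z_y])$. Since $Z_y\le1$, (2) gives $f(y)=m$, which is strictly increasing in $y$. □

## 3 The Critical Discount Factor

Fix an outlet $(N,C)$. A *word* $v$ is a finite sequence of signals, with length $|v|$. A *schedule* is a family of vectors $a_v\in C$ indexed by words, with $a_\emptyset=0$ and only finitely many nonzero members. It prescribes the waste $a_v$ when the signals observed since its start form $v$.

With $\eta_1,\eta_2,\dots$ denoting independent future signals, the discounted waste remaining at $v$ is

$$Y_v=\sum_{j\ge0}\delta^j\,a_{v\eta_1\cdots\eta_j}(\eta_{j+1}).$$

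In particular, $Y_\emptyset$ is distributed as $\delta\bigwedge_i^{1/N}Y_i$. We call the schedule a *$\delta$-deterrent* if starting it is worse than continuing it from any later point:

$$\rho(Y_\emptyset)>\max_{v\ne\emptyset}\rho(Y_v). \tag{7}$$

The *critical discount factor* $\delta^*=\delta^*(\rho,\mathcal O)$ is the infimum of the $\delta\in(0,1)$ admitting a deterrent, or 1 if there are none.

For $\delta'>\delta$, rescale a schedule and evaluate it at $\delta'$. We obtain

$$a'_v=(\delta/\delta')^{|v|}a_v\quad\Longrightarrow\quad Y'_v=(\delta/\delta')^{|v|}Y_v. \tag{8}$$

This preserves (7), so a deterrent exists for every $\delta\in(\delta^*,1)$.

**Proposition 3** *For every outlet, $\delta^*<1$ if and only if $\rho$ is not an expectile.*

*Proof.* For an expectile, (5) gives $\rho(Y_\emptyset)\le\delta\max_i\rho(Y_i)$, which rules out (7).

Otherwise, take $X$ from Proposition 1 and view it as a function of words of some length $n\ge1$. Put $m^+=\max X$, $m^-=-\min X$ and $b=m^++m^-$. Both $m^+$ and $m^-$ are positive. Define a schedule of constant vectors by

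$$a_1=m^+,\qquad a_i=b\quad(2\le i\le N),\qquad a_{1v}=X(v)+m^-\quad(|v|=n),$$

with all other members zero. At $\delta=1$, we have $Y_1=b+X$, $Y_i=b$ for $i\ge2$, and $0\le Y_v\le b$ for $|v|\ge2$. The right side of (7) is therefore $b$, while the left side is $b+\rho(X\wedge_{1/N}0)>b$. Both sides are continuous in $\delta$, so (7) holds for some $\delta<1$. □

To quantify $\delta^*$, we measure how much a lottery can magnify nonnegative risks:

$$\kappa(\rho)=\sup\Big\{\rho\Big(\bigwedge\nolimits_i^{p(i)}X_i\Big)\ \Big|\ X_i\ge0,\ \rho(X_i)\le1\text{ for all }i\Big\}\in[1,\infty].$$

**Proposition 4** *Every outlet has $\delta^*\ge1/\kappa(\rho)$. For full outlets, $\delta^*\to1/\kappa(\rho)$ as $N\to\infty$.*

*Proof.* For a deterrent, $b=\max_i\rho(Y_i)$ is positive, since otherwise all waste vanishes. Then $b<\rho(Y_\emptyset)\le\delta\kappa(\rho)b$, which proves the first assertion.

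Now let $1/\kappa(\rho)<\delta<1$, and choose a lottery in the definition of $\kappa$ with risk above $1/\delta$. Represent it as $q_{i(U)}(V)$, where $U,V$ are independent and uniform on $[0,1]$, $i(\cdot)$ is a step function, and $q_i$ is the quantile function of $X_i$. Use only words of length one, and let $a_j(k)$ be the average of $q_{i(j/N)}$ over $((k-1)/N,k/N)$.

By (F2), $\rho(Y_j)\le1$. The variable $Y_\emptyset/\delta$ is distributed as $a_{\lceil NU\rceil}(\lceil NV\rceil)$. Monotone functions are continuous almost everywhere, so the latter converges boundedly and almost surely to $q_{i(U)}(V)$. By (F1), $\rho(Y_\emptyset)>1$ for all large $N$. □

**Proposition 5** *For $\alpha\in(0,1)$ and $\gamma\in(0,1]$,*

$$\kappa(\mathrm{AVaR}_\alpha)=2-\alpha,\qquad \kappa(\mathrm{MSD}_\gamma)=1+\frac{\gamma^2}{4(1+\gamma)}=\frac{(2+\gamma)^2}{4(1+\gamma)}.$$

*In particular, by (5), neither measure is an expectile.*

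*Proof.* Let $X\ge0$ and $\mathrm{AVaR}_\alpha(X)\le1$. Put $q=\mathrm P\{X>1-\alpha\}$. The integral of $X$ over this event is at most $\alpha$ if $q\le\alpha$, because $X\ge0$. It is at most $q$ if $q>\alpha$, because enlarging an upper tail cannot increase its mean. Hence

$$\mathbb E[X-(1-\alpha)]_+\le\max\{\alpha,q\}-(1-\alpha)q\le\alpha.$$

This bound passes to lotteries, and taking $\tau=1-\alpha$ in (1) gives $\kappa\le2-\alpha$.

Conversely, for $p<\alpha$, the variable $X_p=(\alpha/p)\wedge_p0$ has risk 1, and

$$\mathrm{AVaR}_\alpha(1\wedge_\alpha X_p)=2-\alpha-(1-\alpha)p/\alpha.$$

Letting $p\to0$ proves the first formula.

For $\mathrm{MSD}_\gamma$, adding nonnegative constants lets us assume that every $X_i$ has risk exactly 1. Put $m_i=\mathbb E[X_i]$ and $s_i=\mathbb E[X_i-m_i]_+$. Then $m_i+\gamma s_i=1$ and $0\le s_i\le m_i$, so $m_i\in[\mu,1]$, where $\mu=1/(1+\gamma)$. With $m=\sum_ip(i)m_i$, we have $\mathbb E[X_i-m]_+\le s_i+[m_i-m]_+$. Therefore

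$$\mathrm{MSD}_\gamma\Big(\bigwedge\nolimits_i^{p(i)}X_i\Big)\le1+\gamma\sum_ip(i)[m_i-m]_+\le1+\frac{\gamma(1-\mu)}4.$$

The last step holds because the semideviation of a variable is at most a quarter of its range.

Conversely, $X_p=(\mu/p)\wedge_p0$ has risk at most 1. The lottery $1\wedge_{1/2}X_p$ has mean $(1+\mu)/2$, and its semideviation tends to $(1-\mu)/4+\mu/2$ as $p\to0$. Its risk thus tends to $1+\gamma(1-\mu)/4$, the stated value. □

For example, with full outlets and large $N$, the critical factor approaches $1/1.95\approx0.513$ for $\mathrm{AVaR}_{0.05}$ and $8/9$ for $\mathrm{MSD}_1$.

## 4 Complexity of Open-Ended Risk Models

We first consider discount factors above $\delta^*$. Given a regular program, let $M>0$ bound

$$\Big|\sum_{s=t}^T\delta^{s-t}c_s^\top x_s\Big|$$

over all $t$, sample paths and feasible decisions.

**Proposition 6** *Let $\delta^*<\delta<1$. For every plan $\hat x$ of every regular program, the open-ended model has an equilibrium that follows $\hat x$ and wastes nothing on its path. Its waste at any history is at most $\lambda M$, where $\lambda$ depends only on $\rho$, $\mathcal O$ and $\delta$.*

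*Proof.* Fix a $\delta$-deterrent and scale it so that

$$\rho(Y_\emptyset)=b+3M,\qquad\text{where } b=\max_{v\ne\emptyset}\rho(Y_v)\ge0.$$

Define a strategy recursively in time, calling any action other than the prescribed one a *deviation*:

- If there has been no deviation, follow $\hat x$ and waste nothing.
- Otherwise, choose $x_t$, when $t\le T$, by any fixed feasible rule. Choose $u_t=a_v$, where $v$ lists the signals observed since the most recent deviation.

Consider any history. If the current self complies, the remaining waste is either zero or distributed as $Y_v$ for some $v\ne\emptyset$. The risk of compliance is thus at most $M+b$.

If the self deviates, its own waste is nonnegative, and the later waste is distributed as $Y_\emptyset$. The risk is then at least $-M+\rho(Y_\emptyset)=b+2M$. Compliance is strictly better at every history. The bound on waste follows from the scaling. □

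**Corollary 7** *If $\delta>\delta^*$, the output of $\mathrm{OERP}(\rho,\mathcal O,\delta)$ is attained and equals the optimal value of the convex program (3). For $\mathrm{AVaR}_\alpha$ and $\mathrm{MSD}_\gamma$ with rational parameters, this value and a best equilibrium plan are then computable in polynomial time, with $T$ part of the input.*

*Proof.* Proposition 6 implements an optimal plan of (3). Conversely, take any strategy, remove its waste, and average its decisions at each node over the signals. Linearity of the constraints and independence of the signals make the result a plan. The cost of this plan is the conditional expectation, given the sample path, of the strategy's cost excluding waste. By monotonicity and (F2), its risk is no greater than that of the strategy. Finally, (1) turns (3) into a linear program of polynomial size. □

Below the critical factor, credible threats of waste disappear.

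**Proposition 8** *If $\delta<\delta^*$, no equilibrium prescribes nonzero waste at any history with date greater than $T$.*

*Proof.* Fix an equilibrium. For each such history $h$, let $V(h)$ be the discounted waste from $h$ onward, and put $w=\sup_h\rho(V(h))$. This is finite because waste is bounded. If $w=0$, the result follows from $\mathbb E[V(h)]\le\rho(V(h))$.

Suppose $w>0$. Choose $\delta'\in(\delta,\delta^*)$ and a history $h$ with $\rho(V(h))>(\delta/\delta')w$. Let the self at $h$ waste nothing, and let all later selves follow the equilibrium. Write $a_v$ for the waste they choose after the further signals $v$, with $a_\emptyset=0$.

This family may have infinitely many nonzero members, but it is bounded, so the variables $Y_v$ are defined. The equilibrium condition at $h$ and the definition of $w$ give

$$\rho(Y_\emptyset)\ge\rho(V(h))>(\delta/\delta')w,\qquad \rho(Y_v)\le w\quad(v\ne\emptyset).$$

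Set $a_v=0$ for $|v|>n$. This cannot increase any $Y_v$, and it changes $Y_\emptyset$ uniformly by $O(\delta^n)$. For large $n$, we obtain a schedule with $\rho(Y_\emptyset)>(\delta/\delta')w$ and $\rho(Y_v)\le w$ for $v\ne\emptyset$. Rescaling by (8) produces a $\delta'$-deterrent, contradicting $\delta'<\delta^*$. □

Hardness now follows by adapting the oppositional construction of [8]. Given a formula in $n$ variables with three literals per clause, use the data of Corollary 2 to form this regular three-stage program:

- Stage one selects $z\in[0,1]^n$ at no cost. In each clause, the literal values, of the form $z_i$ or $1-z_i$, must sum to at least 1. The point $z=(\frac12,\dots,\frac12)$ is always feasible.
- Two scenarios $S_1,S_2$ have probability $1/2$ each. In $S_2$, the only cost is $R$, paid in stage three.
- In $S_1$, stage two selects $w\in\mathbb R_+^n$ and $y\in[0,1]$ at no cost, subject to
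$$w_i\le z_i,\qquad w_i\le1-z_i,\qquad y\le3\sum_iw_i.$$
An outcome $\omega$ is then drawn, and stage three costs $Z_y(\omega)$.

The third-stage costs are represented by variables fixed by equations. The largest feasible $y$ is

$$y(z)=\min\Big\{1,\ 3\sum_i\min\{z_i,1-z_i\}\Big\}.$$

**Proposition 9** *If $\delta<\delta^*$ and $\rho$ is neither expectation nor worst outcome, then $\mathrm{OERP}(\rho,\mathcal O,\delta)$ is $\mathcal{NP}$-hard. This holds even for $T=3$ and with a sufficiently small constant additive error.*

*Proof.* We reduce from 3-satisfiability [11], using the program above. Consider any equilibrium. By Proposition 8, nothing is wasted after date 3. The third self's operating decision is forced, so (4) shows that it wastes nothing.

The second self's waste is independent of the remaining cost. By (4), it too wastes nothing, and in $S_1$ it selects $y=y(z)$ because $\varphi$ is strictly decreasing. The same argument excludes waste by the first self. Every equilibrium therefore has value

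$$\delta^2\min_zf(y(z)).$$

The minimum is attained by continuity and compactness, and the choices just described do form an equilibrium.

A satisfying assignment has $y(z)=0$, giving value at most $\delta^2f(0)$. Conversely, suppose a feasible $z$ has $y(z)<1$. Every literal value is then below $1/3$ or above $2/3$. Each clause has a literal of value at least $1/3$, so rounding $z$ satisfies the formula. An unsatisfiable formula thus has $y(z)=1$ for all feasible $z$, and value $\delta^2f(1)$. The gap $\delta^2(f(1)-f(0))$ is positive and independent of the formula. □

For expectation and worst outcome, ordinary dynamic programming gives an equilibrium without waste that attains the value of (3). The classification is therefore complete except at $\delta=\delta^*$.

## 5 Finite Multilevel Risk Models

We return to the multilevel model of [8, 9], with finitely many stages and no outlet. We take $\delta=1$, since homogeneity allows a discount factor to be absorbed into the cost vectors.

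An *epilogue* consists of finitely many stages attached to the leaves of a regular $T$-stage program, such that the extended program is regular. Its constraints may involve the original decisions, but by regularity cannot exclude any of them. We call it *$\epsilon$-negligible* if:

- **(N1)** Its total cost is at least $-\epsilon$ for all feasible decisions and sample paths.
- **(N2)** Whatever the original decisions, it has a feasible continuation costing zero in every stage.
- **(N3)** In the extended program, $\mathcal F(h)\ne\emptyset$ for every history at stage $T$ or later.

By (N1) and (N2), such an epilogue changes the optimal value of (3) by at most $\epsilon$. In particular, it cannot impose a fine. Condition (N3) prevents it from excluding decisions by making its subproblems unsolvable.

Suppose that $\rho$ is not an expectile. Take $X$ from Proposition 1 with $N=2$, scaled by a positive rational so that

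$$\rho(X)<0,\qquad\rho(X\wedge_{1/2}0)>1. \tag{9}$$

Put $b=2\|X\|_\infty$ and $\theta=b/(b+1)$. A *bill* is a random variable $W$ generated by tossing a fair coin. On tails, $W=1$. On heads, $W=1+X/b$, with a fresh copy of $X$. By (9),

$$\tfrac12\le W\le\tfrac32,\qquad\rho(W\mid\text{coin})\le1,\qquad\theta\rho(W)>1. \tag{10}$$

Fix a plan $\hat x$ and $\epsilon>0$. Along a sample path, let $\Delta=\max_t\|x_t-\hat x_t\|_\infty$. Let $G$ bound $\sum_t\|c_t\|_1$ on all paths, so that

$$|Z(x)-Z(\hat x)|\le G\Delta.$$

Let $D\ge1$ bound $(2G+2)\Delta$ for all feasible decisions. Let $K$ be the least nonnegative integer with $\theta^KbD\le\epsilon$, and put $\Lambda=8\theta^{-K}$. The epilogue has the following stages, with all random draws independent:

- **Declaration.** Select $d$ with $(2G+2)\Delta\le d\le D$, at no cost.
- **Payments $k=0,\dots,K$.** Observe the coin of a new bill $W_k$, select $u_k\in[0,d]$, and pay $\theta^ku_kW_k$. The value of $W_k$ is revealed before the next decision. These choices determine the *limit*
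$$\ell=\min\{d,\ \Lambda(d-u_0),\dots,\Lambda(d-u_K)\}.$$
- **Buy-out.** Select $z\in[0,\ell]$ and pay $2\theta^Kz$.
- **Gamble.** Observe a fair coin. On tails, nothing happens. On heads, select $y\in[0,\ell-z]$ and pay $2\theta^KyX$, with $X$ drawn afterward.

All these constraints are systems of linear inequalities, since $\Delta$ is a maximum and $\ell$ is a minimum of affine functions. A payment depending on a later draw is booked in the following stage through a variable fixed by an equation. Including a final booking stage, there are $K+5$ stages.

**Proposition 10** *Suppose that $\rho$ is not an expectile. For every plan $\hat x$ of a regular program and every $\epsilon>0$, this epilogue is $\epsilon$-negligible. The extended multilevel model has a unique solution, which follows $\hat x$ and incurs no epilogue cost. The number of added stages is $O(\log(2+D/\epsilon))$, with a constant depending only on $\rho$.*

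*Proof.* The new variables are bounded, the declaration $d=D$ is always feasible, and zero is always feasible for $u_k$, $z$ and $y$. This gives regularity and (N2). Only the gamble can have negative cost, and that cost is at least $-\theta^KbD$, giving (N1). We now solve the model backward.

*The gamble and the buy-out.* Since $\rho(X)<0$, the gambling self selects $y=\ell-z$. The preceding self therefore minimizes

$$2\theta^K\big(z+(\ell-z)\rho(X\wedge_{1/2}0)\big).$$

By (9), its unique choice is $z=\ell$. Together these two selves incur the sure cost $2\theta^K\ell$.

*The payments.* If $d=0$, every subsequent decision is zero, so assume $d>0$. Let $\ell_k$ be the minimum of $d$ and the terms $\Lambda(d-u_j)$ with $j<k$. Apart from sunk costs, subproblem $k$ depends only on $d$, $\ell_k$ and the current coin.

If $\ell_k=0$, the final cost is zero whatever is paid. Backward induction gives the unique solution $u_k=\dots=u_K=0$. In particular, nothing more is spent after a full payment $u_k=d$.

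Now let $\ell_k>0$. We claim that every choice $0<u_k<d$ is strictly suboptimal. If $u_k\le d-\ell_k/\Lambda$, the limit is unchanged, so choosing $u_k=0$ with the same continuation is strictly cheaper on every path.

Otherwise, the new limit is $\ell'=\Lambda(d-u_k)\in(0,d)$. Compared with full payment, this saves at most

$$\frac{3\ell'}{2\Lambda}=\frac3{16}\theta^K\ell'.$$

On any subsequent path, one of two things happens. If the limit is never lowered again, the final cost is $2\theta^K\ell'$. If it is lowered, some later self selects $u_j>d-\ell'/\Lambda\ge d/2$, and by (10) pays at least $\theta^Kd/4$. In both cases the later costs total at least $\theta^K\ell'/4$, which exceeds the saving. Full payment is therefore strictly cheaper on every path, proving the claim.

Every candidate solution is thus either one with $u_k\in\{0,d\}$ or strictly worse than such a candidate. By backward induction, all payment subproblems have finite nonempty solution sets.

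Next, we show that full payment is the unique optimal choice when $\ell_k=d$. Self $k$ has seen its coin, so by (10) full payment has risk at most $\theta^kd$. For $k=K$, paying nothing costs $2\theta^Kd$. For $k<K$, paying nothing leads by induction to full payment at stage $k+1$. The coin for that stage has not yet been seen, so the risk is

$$\theta^{k+1}d\,\rho(W)>\theta^kd.$$

This completes the induction.

*The declaration.* Since $\ell_0=d$, declaring $d$ results in the total epilogue cost $dW_0$. Its risk is strictly increasing in $d$, so the unique choice is $d=(2G+2)\Delta$. The self at stage $T$ consequently minimizes a continuous function over a nonempty compact set, which completes the verification of (N3). On every path, the cost of the extended program is

$$Z(x)+(2G+2)\Delta W_0\ \ge\ Z(x)+(G+1)\Delta\ \ge\ Z(\hat x)+\Delta. \tag{11}$$

*The original stages.* We show by backward induction that, at a history agreeing with $\hat x$, the unique solution continues with $\hat x$. Choosing $\hat x_t$ leads by induction to that continuation, with $d=0$ and total cost $Z(\hat x)$. Any other $x_t$ gives $\Delta\ge\|x_t-\hat x_t\|_\infty>0$ on every path, whatever is decided in the remaining original stages. By (11), its risk is strictly greater. □

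Possible ties enter the determination of this outcome only through pathwise bounds. The outcome therefore does not depend on the convention in $\mathcal F$ that ties favor earlier selves. Taking $\hat x$ optimal in (3) makes the naive optimum the unique time-consistent solution of a finite multilevel linear risk program.

As before, the proper expectiles are true exceptions.

**Proposition 11** *Let $\rho$ be a proper expectile. There are a regular three-stage program and an $\epsilon>0$ such that, with any $\epsilon$-negligible epilogue, every multilevel solution has risk more than $\epsilon$ above the optimal value of (3) for the original program.*

*Proof.* Use the program preceding Proposition 9, deleting $z$ and $w$ so that the second self may choose any $y\in[0,1]$. The value of (3) is at most $f(0)$.

Consider an $\epsilon$-negligible epilogue. At every epilogue history along a zero-cost continuation from (N2), the optimal risk is at most zero. This follows by backward induction: the current self can take the zero-cost action followed by solutions of the successor subproblems, which exist by (N3), and (5) bounds the risk of the resulting lottery.

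Let $Q$ be the epilogue cost when its subproblems are solved. Another application of (5) gives $\rho(Q\mid S_1)\le0$, while (N1) gives $Q\ge-\epsilon$. By subadditivity and monotonicity, the second self's risk from $y$ lies in $[\varphi(y)-\epsilon,\varphi(y)]$.

The choice $y=1$ has an admissible continuation by (N3). Every solution therefore satisfies $\varphi(y)-\epsilon\le\varphi(1)$, that is, $y\ge1-\epsilon/\sigma$, where $-\sigma<0$ is the slope of $\varphi$. The first self's risk is at least $f(y)-\epsilon$. Since $f$ is continuous and $f(1)>f(0)$, this exceeds $f(0)+\epsilon$ for a sufficiently small $\epsilon$ that does not depend on the epilogue. □

## 6 Brief Concluding Remarks

Eckstein [8] observed that partial information can turn a decision maker's later self into an opponent. The results above show that, except under expectiles, such opposition can substitute fully for commitment. They do not give an efficient algorithm for the unmodified multilevel model. They show that its disagreement with the convex model (3) can be removed by options that a committed decision maker would regard as worthless, or nearly so.

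The results can be read in two ways. A modeler who accepts subgame perfection as the meaning of time consistency may use (3) without altering $\rho$, provided that an outlet is present and $\delta>\delta^*$. However, Propositions 6 and 10 enforce bad plans as readily as good ones. For measures other than expectiles, consistency alone thus excludes no plan unless the modeler also specifies what the decision maker can do after the horizon.

The proof of Proposition 6 uses neither linearity nor finiteness of $T$, only the bound $M$. It applies equally to nonlinear programs with bounded costs and to finite discounted Markov decision processes equipped with an outlet.

We have not settled the boundary case $\delta=\delta^*$, or found a closed form for $\delta^*$ under the plain outlet. Convex risk measures without positive homogeneity also remain open, since their deterrents cannot be rescaled freely.

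## References

[1] D. Abreu. Extremal equilibria of oligopolistic supergames. *J. Econom. Theory*, 39(1):191–225, 1986.

[2] P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath. Coherent measures of risk. *Math. Finance*, 9:203–228, 1999.

[3] F. Bellini, V. Bignozzi, and G. Puccetti. Conditional expectiles, time consistency and mixture convexity properties. *Insurance Math. Econom.*, 82:117–123, 2018.

[4] F. Bellini, B. Klar, A. Müller, and E. Rosazza Gianin. Generalized quantiles as risk measures. *Insurance Math. Econom.*, 54:41–48, 2014.

[5] B. D. Bernheim, D. Ray, and Ş. Yeltekin. Poverty and self-control. *Econometrica*, 83(5):1877–1911, 2015.

[6] C.-F. Chou and J. Geanakoplos. The power of commitment. Cowles Foundation Discussion Paper 885, Yale University, 1988.

[7] J. R. Conlon. Cooperation for pennies: a note on $\epsilon$-equilibria. *J. Econom. Theory*, 70(2):489–500, 1996.

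[8] J. Eckstein. Complexity of bilevel coherent risk programming. RUTCOR Research Report RRR 17-2012, Rutgers University, 2012.

[9] J. Eckstein, D. Eskandani, and J. Fan. Multilevel optimization modeling for risk-averse stochastic programming. *INFORMS J. Comput.*, 28(1):112–128, 2016.

[10] H. Föllmer and A. Schied. *Stochastic finance: an introduction in discrete time*, third edition. De Gruyter, Berlin, 2011.

[11] M. R. Garey and D. S. Johnson. *Computers and intractability*. W. H. Freeman, San Francisco, 1979.

[12] J. Green. "Making book against oneself," the independence axiom, and nonlinear utility theory. *Quart. J. Econom.*, 102(4):785–796, 1987.

[13] E. Jouini, W. Schachermayer, and N. Touzi. Law invariant risk measures have the Fatou property. *Adv. Math. Econ.*, 9:49–71, 2006.

[14] P. Krusell and A. A. Smith, Jr. Consumption-savings decisions with quasi-geometric discounting. *Econometrica*, 71(1):365–375, 2003.

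[15] M. Kupper and W. Schachermayer. Representation results for law invariant time consistent functions. *Math. Financ. Econ.*, 2(3):189–210, 2009.

[16] B. Peleg and M. E. Yaari. On the existence of a consistent course of action when tastes are changing. *Rev. Econom. Stud.*, 40(3):391–401, 1973.

[17] G. Ch. Pflug and A. Pichler. Time-consistent decisions and temporal decomposition of coherent risk functionals. *Math. Oper. Res.*, 41(2):682–699, 2016.

[18] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking Finance*, 26(7):1443–1471, 2002.

[19] A. Ruszczyński and A. Shapiro. Conditional risk mappings. *Math. Oper. Res.*, 31(3):544–561, 2006.

[20] A. Shapiro. Time consistency of dynamic risk measures. *Oper. Res. Lett.*, 40:436–439, 2012.

[21] A. Shapiro and Y. Li. Statistical robustness and time consistency in risk averse optimization. arXiv:2611.23640, 2026.

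[22] R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Rev. Econom. Stud.*, 23(3):165–180, 1955–56.

[23] N. Sugishita and M. Carvalho. Decision problems in multilevel linear programming. arXiv:2605.04929, 2026.

[24] S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Math. Finance*, 16(2):419–441, 2006.

[25] J. F. Ziegel. Coherence and elicitability. *Math. Finance*, 26(4):901–918, 2016.
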